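# A Short Proof of the Sensitivity Formula for Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

Hong and Liu (2009) show that the derivative of conditional value at risk (CVaR) with respect to a parameter is the mean of the pathwise derivative over the tail of the loss. In this paper, we derive their formula from one elementary inequality and dominated convergence. We assume that the CVaR is finite, that the loss is pathwise differentiable with an integrable Lipschitz constant, and that it has no atom at its value at risk (VaR). The proof uses no regularity of VaR in the parameter, no convergence of tail events, and no envelope or duality theorem. We then show that their estimator is strongly consistent under the same assumptions. Finally, we obtain its asymptotic bias, variance, and normality from a single mean-square estimate. This last result also requires a continuous loss distribution with a unique quantile at the given level, and a square-integrable derivative whose regression on the loss is continuous at the VaR.

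*Key words:* conditional value at risk; sensitivity analysis; perturbation analysis; simulation

## 1. Introduction

For a level $\alpha\in(0,1)$, the value at risk (VaR) of a random loss is its $\alpha$ quantile, and the conditional value at risk (CVaR) is the mean of the worst fraction $1-\alpha$ of its outcomes. When the loss $L(\theta)$ depends on a parameter, so do its VaR $v_\alpha(\theta)$ and its CVaR $c_\alpha(\theta)$. The main theorem of Hong and Liu (2009, Theorem 3.1) states that

$$c_\alpha'(\theta)=\mathrm E[L'(\theta)\mid L(\theta)\ge v_\alpha(\theta)]$$

for a pathwise differentiable loss with an integrable Lipschitz constant, a differentiable VaR, and no atom at the VaR. Tasche (2001) and Scaillet (2004) treat the earlier case of linear losses with suitable densities.

The formula would be immediate if the tail event did not move with $\theta$. The work lies in showing that its motion has no first-order effect. We know of three approaches to this.

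The first approach differentiates the threshold. Hong and Liu (2009) assume that VaR is differentiable, derive a local Lipschitz bound for $L(\theta)-v_\alpha(\theta)$, apply a lemma of Broadie and Glasserman (1996), and observe that the terms in $v_\alpha'(\theta)$ cancel. He (2020) uses the same derivation. It is short because the regularity of VaR is assumed. Tasche (2001) proves that regularity in the linear case, through density conditions and the implicit function theorem.

The second approach applies Danskin's envelope theorem to the minimization formula of Rockafellar and Uryasev (2000). Hong and Liu (2009, Remark 3.1) outline it and leave the technical conditions unspecified. A full argument must control the minimizing thresholds and the derivative of the objective near them. Zhou and Yuan (2026) work from the minimization formula for linear losses with a positive continuous density.

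The third approach uses convex duality. CVaR is a maximum of linear functionals, and the maximizer is unique when there is no atom at the VaR (see Kalkbrener 2005 and Ruszczyński and Shapiro 2006, and Tamar et al. 2015 for a likelihood ratio counterpart). In its most elementary form, this approach traps the increment of CVaR between the means of $L(\theta+h)-L(\theta)$ over the old and new tail events. One must then prove that the new event converges to the old one, or cite a differentiability theorem that contains this step. For integrable losses this route already makes the differentiability of VaR unnecessary, so we do not claim that fact as new.

In this paper, we remove the step that the three approaches share, namely the control of the perturbed threshold or tail event. We show that the entire effect of moving the tail event lies between $0$ and

$$\frac{1}{1-\alpha}\,\mathrm E\big[K|h|-|L(\theta)-v_\alpha(\theta)|\big]^+,$$

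where $K$ is the Lipschitz constant. This bound involves neither the perturbed VaR nor the perturbed tail event, and it is $o(h)$ by dominated convergence. The lower bound is the classical Neyman–Pearson argument, which appears for CVaR in Tasche (2001, Lemma 5.1). The upper bound adapts an idea from the analysis of plug-in classifiers: a perturbation moves across a threshold only those points that are close to it, and such points cost little (Devroye et al. 1996). Our contribution is to combine the two into a complete proof with no auxiliary limit theorem.

Hong and Liu (2009, Theorems 4.1–4.4) also analyze an estimator of the sensitivity. They treat its bias by the delta method and uniform integrability, its variance by three limit propositions, and its normality by smoothing the indicator function. Glynn et al. (2020) give a simple proof of a general central limit theorem for estimated functions at estimated points. Gribkova et al. (2022a, b) study consistency and asymptotic normality for the corresponding statistic in capital allocation. A limit in distribution does not by itself give the bias or the variance, so we prove a mean-square expansion that gives all three results together. It borrows two known observations. The errors in the sample tail indicators all have the same sign (Hong and Liu 2009, Equation (14); see also He 2020), and the derivatives are conditionally independent given the losses (Bhattacharya 1974).

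Section 2 fixes the notation, and §3 proves the sensitivity formula. The estimator is analyzed in §4. Two examples in §5 clarify the assumptions, and §6 concludes.

## 2. Background on VaR and CVaR

Fix $\alpha\in(0,1)$ and write $p=1-\alpha$ and $[a]^+=\max\{a,0\}$. Let $L$ be a loss with distribution function $F$, and let $F^{-1}(\beta)=\inf\{y:F(y)\ge\beta\}$. Its VaR and CVaR are

$$v=F^{-1}(\alpha),\qquad c=\frac1p\int_\alpha^1F^{-1}(\beta)\,d\beta .$$

The CVaR is finite exactly when $\mathrm E[L]^+<\infty$, where $\mathrm E[\cdot]^+$ denotes the expectation of the positive part.

Define the *tail indicator* $I$ of $L$ to be $1$ on $\{L>v\}$, $0$ on $\{L<v\}$, and a constant in $[0,1]$ on $\{L=v\}$. Because $\Pr\{L>v\}\le p\le\Pr\{L\ge v\}$, we may choose the constant so that $\mathrm E(I)=p$. If $\Pr\{L=v\}=0$, then $I=1_{\{L\ge v\}}$ with probability 1 (w.p.1).

The loss has the same distribution as $F^{-1}(U)$ with $U$ uniform on $(0,1)$. Therefore,

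$$\mathrm E(LI)=pv+\mathrm E[L-v]^+=pv+\int_\alpha^1\big(F^{-1}(\beta)-v\big)\,d\beta=pc. \tag{1}$$

Moreover, for any random variable $J$ with values in $[0,1]$,

$$(L-v)(J-I)=-|L-v|\,|J-I|, \tag{2}$$

because $J-I\le0$ where $L>v$ and $J-I\ge0$ where $L<v$.

## 3. The CVaR Sensitivity Formula

Let $L(\theta)$ be a random loss indexed by an open set $\Theta\subset\mathbb R$. Fix $\theta\in\Theta$. As is implicit in Hong and Liu (2009), we take $c_\alpha(\theta)$ to be finite throughout. We make two assumptions at this point $\theta$.

**Assumption 1.** *The derivative $L'(\theta)$ exists w.p.1, and some integrable random variable $K$ satisfies $|L(\theta+h)-L(\theta)|\le K|h|$ for all $h$ in a fixed neighborhood of $0$.*

**Assumption 2.** $\Pr\{L(\theta)=v_\alpha(\theta)\}=0$.

These follow from Assumptions 1 and 3 of Hong and Liu (2009), which impose the same conditions on all of $\Theta$. We do not use their Assumption 2, the differentiability of $v_\alpha$. The next theorem therefore contains their Theorem 3.1.

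**Theorem 3.1.** *Under Assumptions 1 and 2, $c_\alpha$ is differentiable at $\theta$ and*

$$c_\alpha'(\theta)=\mathrm E[L'(\theta)\mid L(\theta)\ge v_\alpha(\theta)].$$

**Proof.** Let $L,v,I$ be the loss, VaR, and tail indicator at $\theta$, and let $L_h,v_h,I_h$ be those at $\theta+h$. Put $\Delta=I_h-I$. Because $L_h-L$ is integrable, Equation (1) applies to both losses and gives

$$p\,[c_\alpha(\theta+h)-c_\alpha(\theta)]=\mathrm E[(L_h-L)I]+\mathrm E(L_h\Delta), \tag{3}$$

with all terms finite. Equation (2), applied first to $L_h$ and then to $L$, shows that $(L_h-v_h)\Delta\ge0$ and

$$(L_h-v)\Delta=(L_h-L)\Delta-|L-v|\,|\Delta|\le\big[K|h|-|L-v|\big]^+ .$$

Since $\mathrm E(\Delta)=0$, subtracting the constant $v_h$ or $v$ from $L_h$ does not change $\mathrm E(L_h\Delta)$. Hence,

$$0\le\frac{\mathrm E(L_h\Delta)}{|h|}\le\mathrm E\left[K-\frac{|L-v|}{|h|}\right]^+. \tag{4}$$

Let $h\to0$. The integrand on the right tends to $0$ w.p.1 because $L\ne v$ w.p.1, and $(L_h-L)I/h\to L'(\theta)I$ w.p.1. Both are bounded in absolute value by $K$. Dividing Equation (3) by $h$ and using dominated convergence, we obtain $p\,c_\alpha'(\theta)=\mathrm E[L'(\theta)I]$, which is the claim. $\square$

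**Remark 3.1.** If we discard the term $-|L-v||\Delta|$, we are left with $\mathrm E(L_h\Delta)\le\mathrm E[(L_h-L)\Delta]$. This is the bound that convexity gives, and it calls for a separate proof that $I_h\to I$. Keeping the term is what eliminates that step.

**Remark 3.2.** The proof applies to a vector parameter if $|h|$ is read as the Euclidean norm and $L$ is differentiable at $\theta$ w.p.1. It then shows that $c_\alpha$ is totally differentiable at $\theta$.

## 4. Estimating the Sensitivity

Write $L=L(\theta)$, $D=L'(\theta)$, and $v=v_\alpha(\theta)$, and let $F$ be the distribution function of $L$. Let $(L_j,D_j)$, $j\ge1$, be independent copies of $(L,D)$. Let $F_n$ be the empirical distribution function of $L_1,\dots,L_n$. Then $\hat v_n=F_n^{-1}(\alpha)$ is the $\lceil n\alpha\rceil$th smallest of these losses, and the estimator of Hong and Liu (2009) is

$$\bar Y_n=\frac1{np}\sum_{j=1}^nD_j1_{\{L_j\ge\hat v_n\}}.$$

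As in §3, we compare two tail indicators. Put $I_j=1_{\{L_j\ge v\}}$ and $\Delta_j=1_{\{L_j\ge\hat v_n\}}-I_j$. Note that $y\ge v$ if and only if $F(y)\ge\alpha$, and $y\ge\hat v_n$ if and only if $F_n(y)\ge\alpha$. Thus, $\Delta_j\neq0$ forces $\alpha$ to lie between $F(L_j)$ and $F_n(L_j)$, so that

$$\Delta_j\ne0\quad\text{implies}\quad|F(L_j)-\alpha|\le|F_n(L_j)-F(L_j)|. \tag{5}$$

Under Assumption 2, the set $\{y:F(y)=\alpha\}$ is an interval, possibly a single point, with left endpoint $v$. The function $F$ is constant on it and has no jump at $v$. Therefore,

$$\Pr\{F(L)=\alpha\}=0. \tag{6}$$

### 4.1. Strong Consistency

The following theorem contains Theorem 4.1 of Hong and Liu (2009). It does not need their moment of $D$ of order greater than one.

**Theorem 4.1.** *Under Assumptions 1 and 2, $\bar Y_n\to c_\alpha'(\theta)$ w.p.1.*

**Proof.** Because $|D|\le K$, the strong law of large numbers and Theorem 3.1 give $(np)^{-1}\sum_jD_jI_j\to c'_\alpha(\theta)$ w.p.1. It remains to show that $n^{-1}\sum_jD_j\Delta_j\to0$ w.p.1.

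By the Glivenko–Cantelli theorem, $\sup_y|F_n(y)-F(y)|\to0$ w.p.1. Then, by Equation (5) and the strong law, for each integer $k\ge1$,

$$\limsup_{n\to\infty}\frac1n\sum_{j=1}^n|D_j\Delta_j|\le\mathrm E\big[|D|\,1_{\{|F(L)-\alpha|\le1/k\}}\big]\quad\text{w.p.1.}$$

The right-hand side tends to $0$ as $k\to\infty$ by Equation (6). $\square$

### 4.2. Asymptotic Bias, Variance, and Normality

Let $g(y)=\mathrm E(D\mid L=y)$. We need one more assumption.

**Assumption 3.** *The function $F$ is continuous, $F(y)>\alpha$ for all $y>v$, $\mathrm E(D^2)<\infty$, and the chosen version of $g$ is continuous at $v$.*

This follows from Assumptions 4 and 5 of Hong and Liu (2009). Those require the same conditions on $D$ and $g$, a density for $L$ that is positive and continuous at $v$, and $\mathrm E(L^2)<\infty$. We do not need their Assumption 6, which adds further smoothness for the central limit theorem.

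We use the inequality of Hoeffding (1963): an average of $n$ independent $[0,1]$-valued random variables differs from its mean by $t>0$ or more with probability at most $2e^{-2nt^2}$.

Let $W_j=[D_j-g(v)]I_j/p$ and $\bar W_n=n^{-1}\sum_{j=1}^nW_j$. The next theorem reduces the estimator to this ordinary sample mean.

**Theorem 4.2.** *Under Assumptions 1–3,*

$$n\,\mathrm E\big\{[\bar Y_n-g(v)-\bar W_n]^2\big\}\to0\quad\text{as }n\to\infty.$$

**Proof.** There are no ties w.p.1, so exactly $m=n-\lceil n\alpha\rceil+1$ losses are at least $\hat v_n$. Hence,

$$np\,[\bar Y_n-g(v)-\bar W_n]=(m-np)g(v)+R_n,\qquad R_n=\sum_{j=1}^n[D_j-g(v)]\Delta_j .$$

Because $|m-np|\le1$, it suffices to prove that $\mathrm E(R_n^2)/n\to0$.

Let $N=\sum_j|\Delta_j|$. The nonzero $\Delta_j$ all have the sign of $v-\hat v_n$, so $N=|m-\sum_jI_j|$. The sum of the $I_j$ is binomial with parameters $n$ and $p$. By symmetry,

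$$\mathrm E(N|\Delta_1|)=\frac{\mathrm E(N^2)}n\le\frac{n\alpha p+1}{n}\le2. \tag{7}$$

Put $r(y)=g(y)-g(v)$ and $s^2(y)=\mathrm{Var}(D\mid L=y)$. Both $r^2(L)$ and $s^2(L)$ are integrable. Given the losses, the $\Delta_j$ are fixed and the $D_j$ are independent. Therefore,

$$\mathrm E(R_n^2\mid L_1,\dots,L_n)=\sum_{j=1}^ns^2(L_j)|\Delta_j|+\Big(\sum_{j=1}^nr(L_j)\Delta_j\Big)^2 .$$

By the Cauchy–Schwarz inequality, the last square is at most $N\sum_jr^2(L_j)|\Delta_j|$. Using symmetry again,

$$\mathrm E(R_n^2)/n\le\mathrm E[s^2(L_1)|\Delta_1|]+\mathrm E[Nr^2(L_1)|\Delta_1|]. \tag{8}$$

Given $L_1=y$, the value $F_n(y)$ is an average of $n$ independent $[0,1]$-valued variables, one of them constant. Its mean is within $1/n$ of $F(y)$. By Equation (5) and Hoeffding's inequality, for any $\delta>0$ and $n\ge2/\delta$,

$$\Pr\{\Delta_1\ne0\mid L_1=y\}\le2e^{-n\delta^2/2}\quad\text{whenever }|F(y)-\alpha|\ge\delta. \tag{9}$$

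The first term in Equation (8) thus tends to $0$, by Equation (6) and dominated convergence.

For the second term, fix $\epsilon>0$ and choose $\eta>0$ such that $r^2\le\epsilon$ on $[v-\eta,v+\eta]$. Outside this interval,

$$|F(y)-\alpha|\ge\delta:=\min\{\alpha-F(v-\eta),\,F(v+\eta)-\alpha\}>0 .$$

We use Equation (7) when $L_1$ is inside the interval, and Equation (9) with $N\le n$ when it is outside. For $n\ge 2/\delta$, this gives

$$\mathrm E[Nr^2(L_1)|\Delta_1|]\le2\epsilon+2ne^{-n\delta^2/2}\,\mathrm E[r^2(L)].$$

Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof. $\square$

Theorems 4.2, 4.3, and 4.4 of Hong and Liu (2009) now follow together. Below, $\Rightarrow$ denotes convergence in distribution and $\mathcal N(0,1)$ is a standard normal variable.

**Corollary 4.1.** *Let $\sigma_\infty^2=p^{-2}\,\mathrm{Var}\big([D-g(v)]1_{\{L\ge v\}}\big)$. Under Assumptions 1–3, as $n\to\infty$,*

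$$\mathrm E(\bar Y_n)-c_\alpha'(\theta)=o(n^{-1/2}),\qquad n\,\mathrm{Var}(\bar Y_n)\to\sigma_\infty^2,\qquad\sqrt n\,[\bar Y_n-c_\alpha'(\theta)]\Rightarrow\sigma_\infty\,\mathcal N(0,1).$$

**Proof.** By Theorem 3.1, $\mathrm E(W_1)=c_\alpha'(\theta)-g(v)$. Then, by Theorem 4.2, the difference between $\sqrt n\,[\bar Y_n-c_\alpha'(\theta)]$ and $\sqrt n\,[\bar W_n-\mathrm E(W_1)]$ tends to $0$ in mean square. The latter variable has mean $0$ and variance $\sigma_\infty^2$, and it satisfies the classical central limit theorem. Adding a term that vanishes in mean square does not change the limit of the mean, the variance, or the distribution. $\square$

## 5. Examples

In both examples, $\alpha=1/2$ and $\Theta=\mathbb R$.

### 5.1. A Differentiable CVaR with a Discontinuous VaR

Let $X$ be uniform on $[-2,-1]\cup[1,2]$, let $Z$ be an independent exponential variable with mean 1, and put $L(\theta)=X+\theta Z$. Assumptions 1 and 2 hold at every $\theta$, with $K=Z$.

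We have $v_\alpha(0)=-1$. For every $\theta>0$, however, $\Pr\{L(\theta)\le1\}<1/2$ because $Z$ is positive and unbounded, and so $v_\alpha(\theta)>1$. The VaR jumps at $0$, and an argument that needs its differentiability or continuity does not apply there. Theorem 3.1 still gives $c_\alpha'(0)=\mathrm E(Z)=1$.

### 5.2. An Atom at the VaR

Let $X$ be uniform on $[-1,1]$ and put $L(\theta)=\theta X$. Assumption 1 holds everywhere, $v_\alpha$ is identically $0$, and Assumption 2 fails only at $\theta=0$. Here $c_\alpha(\theta)=|\theta|/2$, which is not differentiable at $0$. Assumption 2 therefore cannot be dropped, even when the VaR is smooth.

## 6. Conclusions

For a pathwise differentiable loss with a finite CVaR, an integrable Lipschitz constant, and no atom at the VaR, the sensitivity formula follows from Equation (4) and dominated convergence. The reason is that two tail indicators have equal means, so any constant may be subtracted from the loss when they are compared. The sample tail also has a fixed size when there are no ties, which lets us subtract $g(v)$ from the derivatives. Under Assumption 3, this yields the asymptotic bias, variance, and normality of the estimator from one estimate.
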